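# The Complexity of Optimal Sequential Multi-class Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal sequential test between two classes is described by two thresholds per period. No comparable description is known for three or more classes, and the difficulty is usually attributed to the dimension of the belief space. We show that it is already present at three classes. Deciding whether to take the first observation is PSPACE-complete with independent and identically distributed observations, zero-one termination costs, a fixed delay cost, and a fixed prior. The problem is also PSPACE-complete for a two-sided test among three members of a one-parameter exponential family, where a scalar statistic reconstructs the belief exactly. In both settings, optimal policies have no polynomial-size circuits unless all of PSPACE does, and the stopping regions can have exponentially many edges or components. In contrast, the two-class problem is equivalent to counting and always has a compact optimal policy. The results concern exact and high-precision solutions.

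## 1. Introduction

A physician who receives an ambiguous test result can act on it or repeat the test. An engineer who sees an unusual sensor reading can order a repair or keep monitoring. When only two conditions are possible, the best rule is simple: continue while the posterior probability lies between two thresholds. When three or more are possible, dynamic programming still characterizes the best rule, but two questions remain.

- **Computation.** Can the optimal policy be found efficiently when the number of classes is small, or when the data have a low-dimensional sufficient statistic?
- **Implementation.** Can the optimal policy at least be stored compactly and executed quickly, given unlimited time to prepare it?

Under standard complexity assumptions, we answer both questions in the negative.

### Relevant Literature

The two-class theory is due to Wald (1945) and Wald and Wolfowitz (1948). Arrow et al. (1949) gave the optimality equations for several classes and showed that the stopping regions are convex. Most later work developed heuristic or asymptotically optimal tests (Sobel and Wald 1949, Lorden 1977, Baum and Veeravalli 1994).

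Our starting point is Wang (2022). He showed that, under exponential tilting, the belief can be reconstructed from a statistic whose dimension $r$ is the rank of the matrix of tilting parameters. This makes dynamic programming practical for many classes and common distributions. He also found that a stopping region can have a disconnected piece, or *exclave*, when $r=1$. We show that exclaves can be exponentially numerous and can encode any polynomial-space computation.

General partially observable Markov decision processes are PSPACE-complete (Papadimitriou and Tsitsiklis 1987). That reduction uses a growing number of hidden states and actions that steer them. Haase and Kiefer (2015) obtain PSPACE-hardness for budget problems from subset-sum games, again using actions that steer the process. Darwin and Kiefer (2022) prove PSPACE-hardness of certain properties of the probability ratio test between two hidden Markov models. In our problem there are three hidden states, the state never changes, and the decision maker cannot influence the observations.

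Counting hardness is known for one-dimensional inventory problems (Halman et al. 2009) and for the total variation distance between product distributions (Bhattacharyya et al. 2023). Our two-class lower bound is an i.i.d. version of the latter result. Fixed-accuracy approximation schemes for stopping problems are given by Chen and Goldberg (2018) and AmaniHamedani et al. (2026). To our knowledge, the complexity of the finite-horizon multi-class problem has not previously been determined.

### Scope and Contributions

Theorem 1 establishes PSPACE-completeness for the textbook problem with three classes. Theorem 2 shows that neither a scalar diagnostic statistic nor a statistic with small integer coordinates removes the difficulty. Theorem 3 rules out compact optimal policies unless PSPACE has polynomial-size circuits, and Proposition 2 gives unconditional lower bounds on the shape of the stopping regions. Proposition 3 shows that three is the smallest number of classes for which PSPACE-hardness holds, unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$.

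We borrow two standard devices. One is the midpoint recursion of Savitch (1970), with a sum over the unique midpoint as in work on interactive proofs (e.g., Meir 2013). The other is the packing of several integer equations into one (Karp 1972). Our contribution is to make the stop-or-wait decision carry out this computation.

## 2. Sequential Multi-class Diagnosis

We use the model of Wang (2022) with a finite set $\mathcal Y$ of observation values, called *letters*. The hidden class $i\in\{0,\dots,N\}$ has prior probability $\theta_i$. Given the class, observations are i.i.d. with mass function $f_i$, and each costs $c_i\ge0$. After at most $T$ observations, the decision maker (DM) announces a class $j$ and pays $a_{ij}\ge0$. Under the *zero-one cost structure*, $a_{ij}=\mathbb I\{i\ne j\}$ and $c_i=c$.

After $y_1,\dots,y_t$, the unnormalized belief $z$ has coordinates $z_i=\theta_i\prod_{s\le t}f_i(y_s)$. Write $z\circ f(y)=(z_if_i(y))_i$ and $g(z)=\min_j\sum_i z_ia_{ij}$. The optimality equations are $V_T=g$ and
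$$
V_t(z)=\min\{g(z),V^w_t(z)\},\qquad V_t^w(z)=\sum_i c_iz_i+\sum_{y\in\mathcal Y}V_{t+1}(z\circ f(y)).\tag{1}
$$
The minimum expected cost is $R^\star=V_0(\theta)$. We call $g(z)-V^w_t(z)$ the *advantage of waiting*. All these functions are positively homogeneous, so the prior may be rescaled.

An instance lists the probabilities and costs as rational numbers in binary, and gives $T$ in unary. The problem **WAIT** asks whether the advantage of waiting at time zero is positive. Computing $R^\star$ solves WAIT.

Recall that $\mathrm P\subseteq\mathrm{NP}\subseteq\mathrm P^{\#\mathrm P}\subseteq\mathrm{PSPACE}$. Here $\mathrm P^{\#\mathrm P}$ is polynomial time with an oracle for counting, and PSPACE is polynomial memory. The class P/poly consists of the problems that have polynomial-size Boolean circuits.

## 3. Complexity of the Optimal Policy

Our main result is the following. All proofs are in the appendix.

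**Theorem 1.** *WAIT is PSPACE-complete. It remains so for three classes with strictly positive mass functions, the zero-one cost structure with $c=1/4$, and the prior $(1/2,1/4,1/4)$. With these costs and this prior, the three-class problem with an infinite horizon is PSPACE-hard.*

### 3.1. Drivers of the Complexity

With two classes, beliefs lie on a line, and convexity of the stopping regions forces a threshold rule. With three classes, beliefs can lie on a strictly convex curve. Every finite pattern of stopping and waiting along such a curve is compatible with convexity. The following recursion describes the patterns that we will produce.

**Definition 1.** A *nested sum* consists of integer vectors $s_1,\dots,s_m,s^*$ and rational deductions $d_0,\dots,d_{m-1}\in[-1,1]$. For a binary word $v$ of length $m$, let $W(v)=\mathbb I\{\sum_jv_js_j=s^*\}$. For a word of length $|v|=k<m$, let
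$$
D(v)=W(v0)+W(v1)-d_k,\qquad W(v)=D(v)^+.\tag{2}
$$
For $n<m$, the nested sum is *decisive up to $n$* if $|D(v)|\ge1/2$ whenever $|v|\le n$.

**Lemma 1.** *Fix a language $\mathcal L\in\mathrm{PSPACE}$. Given a binary word $u$ and an integer $n\ge0$ in unary, one can construct in polynomial time a nested sum with $m>n$ and vector entries in $\{-2,\dots,2\}$ such that:*

1. *$D(v)\ge1/2$ for $|v|<n$.*
2. *For $|v|=n$, $D(v)=1/2$ if $uv\in\mathcal L$, and $D(v)=-1/2$ otherwise.*

We say that a diagnosis instance *reproduces* a nested sum up to $n$ if it has $T>n$ and letters $[j,0],[j,1]$, $j\le n$, with the following property. For every word $v$ of length $k\le n$, the history
$$
y(v)=([1,v_1],\dots,[k,v_k])
$$
has positive probability, and the advantage of waiting there is nonzero and has the sign of $D(v)$.

Two obstacles stand in the way. First, letters arrive in random order, whereas (2) reads its bits in sequence. We arrange that every letter arriving out of turn makes stopping optimal. Second, the curvature that permits complicated patterns also distorts the deductions. We cancel it using an auxiliary sequence of observations whose value, in the limiting problem, is an exact quadratic.

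### 3.2. Limits of Belief Reconstruction

Under exponential tilting, $f_i(y)=f_0(y)\exp\{\beta_{i0}+\beta_i^{\mathsf T}h(y)\}$. If $h$ takes values in $\{-H,\dots,H\}^r$, the reformulation of Wang (2022) has at most $(2TH+1)^r$ states per period. It is therefore a polynomial-time exact algorithm when $r$ is fixed and $H$ is polynomially bounded. We show that neither condition can be dropped.

A *two-sided problem of dimension $r$* has classes $0,\pm1,\dots,\pm r$, with
$$
f_{\pm i}(y)\propto f_0(y)e^{\pm\beta h_i(y)}.
$$
The delay cost is constant. The termination cost is one if exactly one of the true class and the announced class is $0$, and zero otherwise. For $r=1$, this is the test of a null parameter value against one alternative on each side.

**Theorem 2.** *WAIT is PSPACE-complete for each of the following families:*

1. *Two-sided problems with $r=1$, which have three classes and a scalar diagnostic statistic.*
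2. *Two-sided problems in which $h$ takes values in $\{-2,\dots,2\}^r$ and $r$ is part of the input.*

Both theorems rest on the following construction.

**Proposition 1.** *Given a nested sum that is decisive up to $n$, one can construct in polynomial time an instance that reproduces it up to $n$. The instance can be taken from:*

1. *the three-class family of Theorem 1;*
2. *the first family of Theorem 2; or*
3. *the second family of Theorem 2, if the vector entries of the nested sum lie in $\{-2,\dots,2\}$.*

## 4. Structural Results

Hardness of computation does not by itself exclude a useful structure theorem. A few thresholds might be expensive to find and yet easy to apply. The next result addresses this possibility, for any form of compact rule.

**Theorem 3.** *Consider any of the three families in Proposition 1. Suppose that every instance in the family has an optimal policy whose action, as a function of the history, is computed by a Boolean circuit of size polynomial in the instance. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

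No limit is placed on the time needed to find the circuit. The conclusion would give polynomial-size circuits for every problem in NP.

For thresholds and linear boundaries, no complexity assumption is needed.

**Proposition 2.** *For each $n\ge2$, there are three-class instances of size polynomial in $n$ with the following properties.*

1. *In one instance, the costs are zero-one, and describing the stopping region of class $0$ in period $n$ requires at least $2^{n-2}$ linear inequalities.*
2. *Another is a two-sided problem with $r=1$ and $T=4n-1$. In period $n$, the optimal action alternates between waiting and stopping at $2^n$ increasing values of the diagnostic statistic. Every optimal policy reaches each of these values with positive probability.*

## 5. Comparison with Two-class Diagnosis

**Proposition 3.** *With two classes, there is an optimal policy that uses two rational posterior thresholds per period, each with polynomially many bits. This policy and $R^\star$ can be computed in polynomial time with a $\#\mathrm P$ oracle. Conversely, computing $R^\star$ is $\#\mathrm P$-hard.*

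Thus a polynomial-time algorithm with an oracle for two-class optimal costs solves exactly the problems in $\mathrm P^{\#\mathrm P}$. With an oracle for three-class optimal costs, it solves exactly the problems in PSPACE. Further classes add no power.

## 6. Summary and Discussion

Adding a third class changes the nature of sequential diagnosis. The exact problem becomes as hard as a general finite-horizon partially observable decision process, although the hidden state is static and the observations are uncontrolled. This can happen even when the belief is a function of one scalar.

The reductions use growing alphabets and exponentially small cost differences. They exclude algorithms polynomial in the input size and $\log(1/\epsilon)$ for error $\epsilon$, unless $\mathrm P=\mathrm{PSPACE}$. They do not conflict with grid methods whose running time is polynomial in $1/\epsilon$ in fixed dimension, or with the numerical results of Wang (2022).

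Theorem 1 uses zero-one costs with intrinsic dimension two, while Theorem 2 uses dimension one with two-sided costs. We have not determined the complexity when zero-one costs and dimension one are imposed together.

# Appendix

A number is *short* if it is rational, has polynomially many bits, and is computable from the input in polynomial time.

We use the following packing device. If an integer vector $x$ satisfies $\|x\|_\infty\le\Xi$, where $\Xi$ is a positive integer, then
$$
\Big|\sum_i(4\Xi)^{i-1}x_i\Big|\ge\|x\|_\infty.\tag{3}
$$
This is immediate if $x_i=0$ for all $i\ge2$. Otherwise, if $i$ is the last nonzero coordinate, the left side is at least $\frac23(4\Xi)^{i-1}\ge\Xi$. Hence a system of integer linear equations in bounded variables can be replaced by one equation with short coefficients.

## EC.1. Proof of Lemma 1

Take a deterministic polynomial-space machine for $\mathcal L$ with a unique accepting configuration. On inputs of length $|u|+n$, encode configurations by $\ell\ge1$ bits, with $\ell$ polynomial. Let the successor map fix halting configurations and invalid strings.

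Let $I_j(C,C')$ indicate that $2^j$ steps lead from $C$ to $C'$. The input is accepted exactly when $I_\ell(C_{\rm init}(uv),C_{\rm acc})=1$. Because the midpoint is unique,
$$
I_j(C,C')=\sum_{C''\in\{0,1\}^\ell}\big(I_{j-1}(C,C'')+I_{j-1}(C'',C')-1\big)^+.\tag{4}
$$

Associate the deduction $d_k$ with bit $k+1$. The first $n$ bits form $v$ and have deduction $-1/2$. They are followed by $\ell$ blocks. Each block has $\ell$ bits specifying a midpoint, with deduction zero, and then one bit selecting a half of the current computation, with deduction one. These bits determine a final pair $C,C'$, and a polynomial-size NAND circuit computes $I_0(C,C')$ from them.

For each gate with inputs $b,b'$, append an output bit $o$ and a slack bit $e$, both with deduction zero, and impose
$$
b+b'+2o-e=2.
$$
For given inputs this equation has exactly one binary solution, and in it $o=\mathrm{NAND}(b,b')$. Also require the circuit's output to equal one. These equations define $s_1,\dots,s_m,s^*$, with entries in $\{-2,\dots,2\}$.

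Summing over the appended bits gives $I_0(C,C')$. Applying (4) block by block gives $W(v0)+W(v1)=\mathbb I\{uv\in\mathcal L\}$ for $|v|=n$. Changing $d_n$ from zero to $1/2$ proves part 2. Part 1 follows from $W\ge0$. ∎

## EC.2. Proof of Proposition 1, Part 1

By (3), we may assume that $s_1,\dots,s_m,s^*$ are scalars. We first build a stopping problem for a random walk and then realize it by three distributions.

### Step 1: A random walk

Let $H=\sum_j|s_j|$, and let $L\ge1$ be the smallest integer with $2^L>2H$. Form a directed graph with *main nodes* $0,\dots,m$ and *auxiliary nodes* $0',\dots,L'$. Each edge carries an integer shift.

- For $k<m$, two edges lead from $k$ to $k+1$, with shifts $0$ and $s_{k+1}$. Call them $[k+1,0]$ and $[k+1,1]$.
- For $k<m$, one edge leads from $k$ to $L'$, with shift $H$.
- For $1\le j\le L$, two edges lead from $j'$ to $(j-1)'$, with shifts $0$ and $-2^{j-1}$.

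Let $E$ be the edge set, and put $p=1/(100|E|)$. Define quadratic polynomials by $q_0(\xi)=4^L-\xi^2$ and
$$
q_j(\xi)=4^L-\xi^2+p\,q_{j-1}(\xi)+p\,q_{j-1}(\xi-2^{j-1}).
$$
The leading coefficient of $q_L$ is $-\sum_{j=0}^L(2p)^j$. Set $K=p^{-L}\big(p^{-1}+\sum_{j=0}^L(2p)^j\big)$ and
$$
Q(\xi)=q_L(\xi)+p^LK\,\frac{\xi(\xi+1)+(2^L-1-\xi)(2^L-\xi)}2.
$$
Then $pQ$ has leading coefficient one. For integers $0\le\xi<2^L$, the fraction equals $\sum_{i=0}^{2^L-1}|\xi-i|$.

Assign a function to each node:
$$
\begin{aligned}
\psi_{0'}(\xi)&=4^L+K|\xi|,\\
\psi_{j'}(\xi)&=4^L &&(j\ge1),\\
\psi_m(\xi)&=\xi^2+1-(\xi-s^*)^2,\\
\psi_k(\xi)&=\xi^2-pQ(\xi+H)-p^{m-k}d_k &&(k<m).
\end{aligned}
$$
The first is convex and the others are affine. Choose a short integer $M\ge2^L$ with $|\psi_a(\xi)|\le M(1+|\xi|)$ for every node $a$ and every $\xi$.

Number the nodes consecutively from zero, beginning with main node $0$. Place the node numbered $i$ at $10M(2^i-1)$, and write $P_a$ for the position of node $a$. For an edge $e$ from $a$ to $b$, let $\sigma_e$ be $P_b-P_a$ plus the shift of $e$. Define
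$$
\varphi(x)=\max_a\{\psi_a(x-P_a)-(x-P_a)^2\}.
$$
The function $\varphi(x)+x^2$ is a maximum of polynomially many affine functions. We can therefore compute a representation with short coefficients,
$$
\varphi(x)=F_0+F_1x+\sum_l\kappa_l(x-x_l)^+-x^2,\qquad\kappa_l>0.\tag{5}
$$

Consider the equations
$$
A(x)=\varphi(x)+p\sum_{e\in E}U(x+\sigma_e),\qquad U(x)=A(x)^+,\qquad x\in\mathbb Z.\tag{6}
$$
Since $\varphi\le2M^2$ and $p|E|=1/100$, the contraction principle gives a unique bounded $U$, and $0\le U\le4M^2$.

### Step 2: Solving the walk

We claim that only the edges leaving $a$ contribute to (6) at $x=P_a+\xi$ when $|\xi|\le M$.

Every node $b$ satisfies $\psi_b(\zeta)-\zeta^2\le-55M^2$ for $|\zeta|\ge8M$. On the other hand, $\psi_a(\xi)-\xi^2\ge-3M^2$. Thus node $a$ attains the maximum defining $\varphi(x)$.

Now take an edge $e$ from $b$ to $b'$, with $b\ne a$. The point $P_a+P_{b'}-P_b$ is a multiple of $10M$. It is not a node position, because a sum of two powers of two determines its two terms, and $b\notin\{a,b'\}$. Shifts have absolute value at most $M$, so $x+\sigma_e$ is at distance at least $8M$ from every node. There $A\le-55M^2+4M^2/100<0$, and hence $U=0$. This proves the claim.

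Start at node $L'$ with an integer offset $0\le\xi<2^L$. Along the auxiliary edges, offsets remain in $[-2^L,2^L]$. All the rewards are then nonnegative, so the positive parts in (6) can be dropped. The paths to $0'$ subtract each of $0,\dots,2^L-1$ exactly once. Consequently,
$$
U(P_{L'}+\xi)=q_L(\xi)+p^LK\sum_{i=0}^{2^L-1}|\xi-i|=Q(\xi).
$$

For $|v|=k$, let $x(v)=P_k+\sum_{j\le k}v_js_j$. This is the sum of the $\sigma_e$ along $y(v)$. Its offset $\xi$ lies in $[-H,H]$.

If $k=m$, then $U(x(v))=(1-(\xi-s^*)^2)^+=W(v)$. If $k<m$, the edge to $L'$ contributes $pQ(\xi+H)$, which cancels the corresponding term of $\psi_k$. Therefore
$$
A(x(v))=pU(x(v0))+pU(x(v1))-p^{m-k}d_k.
$$
Backward induction gives
$$
A(x(v))=p^{m-k}D(v)\qquad(|v|=k<m).\tag{7}
$$

### Step 3: Three distributions

The horizon $T$ and a small $\delta>0$ will be chosen below. In this step, constants in $O(\cdot)$ are short and independent of $T$ and $\delta$. All estimates hold when $\delta T$ is below a short positive bound.

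Put $w_e=1+\delta\sigma_e$, $\alpha_1=(4\delta F_0-F_1)/3$, and $\alpha_2=(F_1-\delta F_0)/3$. Use the following letters.

| Letter | $f_0$ | $f_1$ | $f_2$ |
|---|---|---|---|
| Edge $e\in E$ | $p$ | $pw_e$ | $pw_e^4$ |
| Reveal class 1 | $0$ | $11/12+\delta\alpha_1$ | $0$ |
| Reveal class 2 | $0$ | $0$ | $1/12+\delta\alpha_2$ |
| Kink $l$ | $\delta\kappa_l(1+4\delta x_l)/8$ | $0$ | $\delta\kappa_l/4$ |
| Blank | remainder | remainder | remainder |

The last row equals $(1,\frac1{12},\frac{11}{12})-\frac1{100}(1,1,1)+O(\delta)$, so these are probability distributions. Moreover,
$$
\sum_y(f_2(y)-f_0(y))^+=\tfrac1{12}+O(\delta)\le\tfrac14.
$$

Take zero-one costs with $c=1/4$, and rescale the prior to $(2,1,1)$. Let $G_t(z)=z_1+z_2-V_t(z)$ be the gain over announcing class $0$. Then $G_t(z)=\max\{\max_iz_i-z_0,\ G^w_t(z)\}$, where
$$
G_t^w(z)=-\tfrac14(z_0+z_1+z_2)+\sum_yG_{t+1}(z\circ f(y)).
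$$

We first show by backward induction that $G_t(z)\le z_1+(z_2-z_0)^+$. The stopping gain satisfies this bound. For the waiting gain, use
$$
(z_2f_2-z_0f_0)^+\le(z_2-z_0)^+f_0+z_2(f_2-f_0)^+.
$$
Summing over letters and applying the induction hypothesis gives
$$
G_t^w(z)\le(z_2-z_0)^++\tfrac14(3z_1-z_0).
$$
This completes the induction. It also shows that
$$
G_t(z)=(z_2-z_0)^+\quad\text{whenever }3z_1\le z_0.\tag{8}
$$

Consider a history of $t\le T$ edge letters, and let $x$ be the sum of their $\sigma_e$. Its belief is $z=p^t(2,w,w^4)$, where $w=1+\delta x+O(\delta^2T^2)$ and $x=O(T)$. Class $0$ is the most likely class. Thus the stopping gain is zero, and $G_t^w(z)$ is the advantage of waiting.

After the letter revealing class $1$, the gain is the entire mass of that class. After any other letter outside $E$, equation (8) applies, and after a blank it gives zero. The delay cost and the letters outside $E$ therefore contribute $p^t$ times
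$$
-\frac{(w-1)^2(w^2+2w+3)}6+\delta\alpha_1w+\delta\alpha_2w^4+\sum_l\frac{\delta\kappa_l}4(w^4-1-4\delta x_l)^+.
$$
We have $\alpha_1+\alpha_2=\delta F_0$ and $\alpha_1+4\alpha_2=F_1$. By (5), the expression equals $\delta^2\varphi(x)+O(\delta^3T^3)$.

Let $C_0$ be a short integer exceeding the constants above and the reciprocal of the bound on $\delta T$. Set
$$
\delta=\frac{p^m}{16C_0T^3}.
$$
On histories of edge letters, $G_t/(p^t\delta^2)$ now satisfies (6) with an additive error of at most $p^m/16$ per period. At depth $T$ it differs from $U(x)$ by at most $3\delta^{-2}+4M^2$, since $0\le G\le z_1+z_2\le3p^T$. Each backward step multiplies the previous error by at most $1/100$. For $t\le n$, we obtain
$$
\left|\frac{G_t^w(z)}{p^t\delta^2}-A(x)\right|\le\frac{p^m}{15}+100^{\,n-T}(3\delta^{-2}+4M^2).\tag{9}
$$
Because $\delta^{-2}$ is a short constant times $T^6$, a polynomially bounded $T>n$ makes the right side at most $p^m/4$. By (7) and decisiveness, the instance reproduces the nested sum up to $n$.

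Finally, replace each $f_i$ by $(1-\eta)f_i+\eta/|\mathcal Y|$. The law of $T$ observations changes by at most $T\eta$ in total variation. Hence the unnormalized cost of any continuation policy after a fixed history changes by at most $4T\eta(1+T)$, the factor $4$ being the mass of the rescaled prior. The advantages at the histories $y(v)$ have absolute value at least $p^{m+n}\delta^2/4$. A short $\eta>0$ therefore preserves their signs and makes all probabilities positive. ∎

## EC.3. Proof of Proposition 1, Parts 2 and 3

### Step 1: A collection game

A player draws i.i.d. letters, pays $\gamma$ per draw, and may quit at any time. The player receives one unit on completing a winning sequence of length $T=2m+1$. There are three kinds of letters.

- The *main letters* are $[j,b]$, for $1\le j\le m$ and $b\in\{0,1\}$. Each has probability $p$.
- For $0\le k\le m$, *kit $k$* consists of the letters $(k,j,b)$ with $1\le j\le k$ and $b\in\{0,1\}$, together with $(k,j)$ for $k<j\le T-k$. Each of these $T$ letters has probability $q_k$.
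- A *blank* carries the remaining probability.

For $|v|=k$, define the $T$-element set
$$
S(v)=\{[j,v_j],\,(k,j,v_j):j\le k\}\cup\{(k,j):k<j\le T-k\}.
$$
Call $S(v)$ *winning* if $k<m$, or if $k=m$ and $W(v)=1$. A sequence wins if it is a permutation of a winning set.

Set
$$
\bar q=\frac1{4(m+1)T},\qquad\gamma=\frac{\bar q^{\,T}}{T+2},\qquad p=\frac{\gamma}{2mT}.
$$
We will choose $0<q_k\le\bar q$, so a blank has probability at least $1/2$.

The probability of ever drawing another main letter is at most $2mTp=\gamma$. Thus a history has value zero if it cannot win without another main letter.

Let $|v|=k$. Suppose that $y(v)$ is followed by one or more distinct kit letters from $S(v)$. Only $S(v)$ can then be completed. If it is winning and $l$ of its letters are missing, the value is $\rho_l(q_k)$, where
$$
\rho_0(q)=1,\qquad\rho_l(q)=(lq\,\rho_{l-1}(q)-\gamma)^+.
$$

At $y(v)$, every next letter other than a kit letter of $S(v)$ or $[k+1,b]$ leads to value zero. Indeed, a later main letter or a letter from a later kit leaves a main letter missing, and the remaining letters make winning impossible.

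Write $\Phi_k(q)=(T-k)q\,\rho_{T-k-1}(q)$. Let $U(v)$ and $A(v)$ be the value and the advantage of continuing at $y(v)$. We have shown that
$$
\begin{aligned}
U(v)&=W(v)(\Phi_m(q_m)-\gamma)^+ &&(|v|=m),\\
A(v)&=\Phi_k(q_k)-\gamma+pU(v0)+pU(v1) &&(|v|=k<m),
\end{aligned}
$$
with $U(v)=A(v)^+$ in the second case.

Induction gives $\rho_l(\bar q)\ge\bar q^{\,l}-l\gamma$. Hence $\Phi_k(\bar q)\ge2\gamma$, while $\Phi_k(0)=0$. On $[0,\bar q]$ we have $\rho_l\le1$, and each step of the recursion increases the Lipschitz constant by at most $T$. Thus $\Phi_k$ is $T^2$-Lipschitz.

Bisection now finds short $q_k\in(0,\bar q]$ that meet the targets
$$
\Phi_m(q_m)=2\gamma,\qquad\Phi_k(q_k)=\gamma(1-p^{m-k}d_k)\quad(k<m)
$$
to within $\gamma p^m/16$. Since $2p\le1/2$, backward induction yields
$$
|A(v)-\gamma p^{m-k}D(v)|\le\gamma p^m/8.\tag{10}
$$

### Step 2: Winning as a linear condition

Let $\nu(y)$ count the occurrences of $y$, and put $u_k=\nu(k,T-k)$. A sequence wins exactly when
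$$
\begin{gathered}
\sum_ku_k=1,\qquad2\nu(\text{blank})=0,\\
\nu(k,j)=u_k\quad(k<j<T-k),\qquad\nu(k,j,0)+\nu(k,j,1)=u_k\quad(j\le k),\\
\nu[j,b]-\sum_{k\ge j}\nu(k,j,b)=0,\qquad\sum_j\nu(m,j,1)s_j=u_ms^*.
\end{gathered}
$$
The first two lines select one kit and one word. The third forces the matching main letters and, for kit $m$, the condition $W(v)=1$.

Thus there are integer vectors $\sigma_y,\sigma^*\in\mathbb Z^r$ such that a sequence wins exactly when
$$
X:=\sum_{t=1}^T\sigma_{y_t}-\sigma^*=0.
$$
If a blank occurs, then $\|X\|\ge2$, where $\|\cdot\|$ is the Euclidean norm. Under the hypothesis of part 3, all entries of $\sigma_y$ lie in $\{-2,\dots,2\}$. For part 2, apply (3) to reduce to $r=1$. Packing preserves both the winning condition and the bound for blanks.

Let $\mathbb E_t$ denote conditional expectation given the first $t$ letters. For $t<T$, the next letter is blank with probability at least $1/2$, so $\mathbb E_t\|X\|^2\ge2$. The payoff from stopping the game at any time $t\le T$ is therefore
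$$
(1-\mathbb E_t\|X\|^2)^+.\tag{11}
$$

### Step 3: Exponential tilting

Let $f_0$ be the letter distribution of the game. For part 2, put $w_1(y)=1+\delta\sigma_y$. For part 3, put $w_i(y)=(1+\delta)^{\sigma_{y,i}}$. Define
$$
Z_{\pm i}=\sum_yf_0(y)w_i(y)^{\pm1},\qquad f_{\pm i}(y)=\frac{f_0(y)w_i(y)^{\pm1}}{Z_{\pm i}}.
$$
This is a two-sided problem, with $h=\log w_1$ in part 2 and $h(y)=\sigma_y$ in part 3.

Put $\lambda=\delta^2/(2r)$ and $w_i^*=1+\delta\sigma_i^*$. Take delay cost $c=\gamma\lambda/2$ and a prior proportional to
$$
z_0=1,\qquad z_{\pm i}=\frac{1-\lambda}{2r}Z_{\pm i}^T(w_i^*)^{\mp1}.
$$
Below, the constants in $O(\cdot)$ are short and may depend on $T$.

Let $\Lambda_i=\sum_{t=1}^T\log w_i(y_t)-\log w_i^*$, so that $\Lambda_i=\delta X_i+O(\delta^2)$. Independence of the remaining letters shows that, after any history of length $t$,
$$
\frac{\sum_{i\ne0}z_i}{z_0}=\frac{1-\lambda}r\sum_{i=1}^r\mathbb E_t\cosh\Lambda_i=1-\lambda\big(1-\mathbb E_t\|X\|^2\big)+O(\delta^3).
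$$

Measure gains relative to announcing a nonzero class, which costs $z_0$, and divide them by $\lambda z_0$. The stopping gain $(z_0-\sum_{i\ne0}z_i)^+$ becomes (11) plus $O(\delta)$. The delay cost $c\sum_iz_i$ becomes $\gamma+O(\delta)$. The transition weights become $f_0(y)$.

Hence (1) is the optimality equation of the game, with error $O(\delta)$ per period. These errors accumulate at most additively over the $T$ periods. Choose a short $\delta>0$ for which all weights are positive and the total error is at most $\gamma p^m/8$. By (10) and decisiveness, the instance reproduces the nested sum up to $n$. ∎

## EC.4. Proofs of Theorems 1 and 2

Let $J$ be a common denominator of the input numbers. Every value arising in (1) is a multiple of $J^{-(T+2)}$ and is at most $\max a_{ij}+T\max c_i$. Depth-first evaluation therefore uses polynomial space.

For hardness, take $\mathcal L\in\mathrm{PSPACE}$ and an input $u$. Apply Lemma 1 with $n=0$, followed by Proposition 1. In the resulting instance, the advantage of waiting at time zero is positive exactly when $u\in\mathcal L$.

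For the infinite horizon, use the instance of EC.2 before the perturbation by $\eta$. At depth $T$, the proof of (9) used only $0\le G\le z_1+z_2$. Thus (9) holds for every horizon at least $T$. A policy of finite expected cost stops almost surely, and truncating it at time $T'$ adds at most the probability that it continues beyond $T'$. The finite-horizon values therefore converge to the infinite-horizon values, and (9) passes to the limit. ∎

## EC.5. Proof of Theorem 3

Take $\mathcal L\in\mathrm{PSPACE}$. For each $n$, apply Lemma 1 with $u$ empty, followed by Proposition 1. This gives one instance, of size polynomial in $n$, for all words of length $n$.

An optimal policy must take the strictly better action at every history that it reaches with positive probability. It therefore waits at each $y(v)$ with $|v|<n$. For $|v|=n$, it waits exactly when $v\in\mathcal L$. Composing its circuit with the map $v\mapsto y(v)$ gives a polynomial-size circuit for $\mathcal L$ on words of length $n$. ∎

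## EC.6. Proof of Proposition 2

Let $m=2n-1$ and $s^*=0$. Put $s_j=2^{n-j}$ for $j\le n$, and $s_{n+j}=-2^j$ for $1\le j<n$. Take $d_k=-1/2$ for $k<n$, $d_n=1/2$, and $d_k=0$ for $k>n$.

Read a word $v$ of length $n$ as a binary integer. It has exactly one completion with sum zero if it is even, and none if it is odd. Hence $D(v)$ alternates between $1/2$ and $-1/2$. For shorter words, $D(v)\ge1/2$.

*Part 1.* Use the instance of EC.2 before the perturbation by $\eta$. The belief at $y(v)$ is proportional to $(2,w,w^4)$, with $|w-1-\delta x(v)|\le\delta/16$. Thus $w$ increases with $v$. Odd words lie in the stopping region of class $0$, and even words lie outside it.

By Descartes' rule of signs, a nonzero combination of $1,w,w^4$ has at most two positive roots, counted with multiplicity. A linear inequality is therefore violated on at most two intervals of $w>0$. If it holds at all odd words, each such interval contains at most one even word. Excluding all $2^{n-1}$ even words requires at least $2^{n-2}$ inequalities.

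*Part 2.* Use EC.3, where $T=2m+1=4n-1$. Each main letter appears in exactly one equation of Step 2, with coefficient one. Pack these equations in the decreasing order of significance $[1,1],[1,0],[2,1],[2,0],\dots$.

The sum of the $\sigma_y$ along $y(v)$ then increases with $v$. Since $h(y)=\delta\sigma_y+O(\delta^2)$, so does the diagnostic statistic when $\delta$ is small enough. The actions alternate, and the argument of EC.5 shows that all these histories are reached. ∎

## EC.7. Proof of Proposition 3

*Upper bound.* If one announcement is best in both classes, immediate stopping is optimal. Otherwise, label the announcements so that $a_{00}<a_{01}$ and $a_{11}<a_{10}$.

Let $\pi$ be the posterior probability of class $1$, let $g_j(\pi)$ be the cost of announcing $j$, and let $\pi^\circ$ solve $g_0=g_1$. Put $B=\max a_{ij}+T\max c_i$. The function $V_t^w(\pi)$ is a minimum of affine functions with values in $[0,B]$. Hence $\Delta=g_0-V_t^w$ is convex and $2B$-Lipschitz, with $\Delta(0)\le0$.

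We choose thresholds backward in time, starting with both equal to $\pi^\circ$ in period $T$. Suppose that those for periods after $t$ lose at most $e$ from any belief. Let $C(\pi)$ be the cost of waiting once and then following them. Then $\hat\Delta=g_0-C$ satisfies $\Delta-e\le\hat\Delta\le\Delta$.

For rational $\pi$, the cost $C(\pi)$ is a sum over observation sequences of nonnegative, polynomial-time computable rationals with a common denominator. One $\#\mathrm P$ query evaluates it.

If $\hat\Delta(\pi^\circ)\le0$, set $l_t=\pi^\circ$. Otherwise, bisection finds $l_t<l_t'\le l_t+\eta$ in $[0,\pi^\circ]$ with $\hat\Delta(l_t)\le0<\hat\Delta(l_t')$. Convexity gives $\Delta\le e$ on $[0,l_t]$ and $\Delta>0$ on $[l_t',\pi^\circ]$. Between these intervals, $\Delta\ge-2B\eta$.

Thus stopping on $[0,l_t]$ and waiting on $(l_t,\pi^\circ]$ loses at most $e+2B\eta$. Choose the upper threshold symmetrically. The two prescriptions agree on whether to stop at $\pi^\circ$, because $g_0=g_1$ there.

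The total loss is at most $2BT\eta$. Choose a short $\eta$ that makes this less than $J^{-(T+2)}$. Every deterministic policy has a cost that is a multiple of $J^{-(T+2)}$, so the threshold policy is exactly optimal. One more query gives $R^\star$.

*Lower bound.* Counting perfect matchings in a bipartite graph is $\#\mathrm P$-hard (Valiant 1979). Take such a graph with $2T$ vertices and at least one edge, and label its vertices with the first $2T$ primes. Let the letters be the edges, and let $w_y$ be the product of the labels of the endpoints of $y$.

Take $f_0$ uniform and $f_1(y)=w_y/Z$, where $Z=\sum_yw_y$. Use zero-one termination costs, zero delay cost, and a prior proportional to $(k|\mathcal Y|^T,Z^T)$ for a positive integer $k$. Observing until period $T$ is optimal, so
$$
\Psi(k):=(k|\mathcal Y|^T+Z^T)R^\star=\sum_{y_1,\dots,y_T}\min\Big\{k,\prod_tw_{y_t}\Big\}.
$$
The quantity $2\Psi(k)-\Psi(k-1)-\Psi(k+1)$ counts the sequences with product $k$. When $k$ is the product of all vertex labels, this count is $T!$ times the number of perfect matchings. ∎
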